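# Caching Perturbations to Sample Your LLM: The Optimal Trade-off Between Memory and Recomputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed language model draws a new random perturbation of its entire prefix before every token. Each draw invalidates the key–value cache, so a text of length $L$ costs $L$ full passes over the prefix, or prefills. We ask how many prefills are needed when $k$ perturbations can be cached at once. Suppose that changing the perturbation moves each next-token law by at most $\eta$ in squared Hellinger distance, and let $\tau=\eta L\ge1$. For every fixed $k$ and a large vocabulary, generating the text token by token with small squared Hellinger error $\delta$ takes

$$\Theta\big(\min\{L,\ \tau(\tau/\delta)^{1/k}\}\big)$$

prefills in the worst case. The upper bound comes from a recursive leave-one-out sampler. With two caches, it favours the perturbation that has explained the text worse so far. The lower bound allows any adaptive choice of perturbations and unlimited side computation.

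## 1 Introduction

Large language models (LLMs) generate long texts cheaply because they store the keys and values of past tokens. Perturbed autoregressive models, proposed to improve extrapolation, give up this saving (Cen et al., 2026a,b). In the inference algorithm of Cen et al. (2026b), every step draws a new latent vector, turns it into a perturbation of all earlier embeddings, and runs the base model on the result. Their ablation study favours keeping the perturbation at inference time. Freezing the latent vector saves computation, but it correlates the tokens and so changes the law of the text.

We ask how often the perturbation must be redrawn to reproduce that law, when memory holds only $k$ caches. The paper makes three contributions.

- **(i)** We give a sampler that chooses among $k$ cached perturbations by a recursive leave-one-out rule. Its squared Hellinger error on $n$ tokens is at most $128^k\eta^{k+1}\binom n{k+1}$, whatever the vocabulary size and latent dimension (Theorem 1). Each extra cache thus raises the order of accuracy by one.
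- **(ii)** We determine the optimal order of the number of prefills for every fixed $k$ (Theorems 2 and 3). At constant accuracy it is $\tau^2$ with one cache, $\tau^{3/2}$ with two and $\tau^{4/3}$ with three, capped at $L$. For small $\eta$, reaching $O(\tau)$ prefills takes $\Theta(\log\tau)$ caches.
- **(iii)** We extend the sampler to the context-pooling network of Cen et al. (2026b), whose perturbation changes even when the latent vector is frozen. Under a rank condition this costs $O(k\log^2L)$ further prefills (Proposition 1).

### 1.1 Related Works

Three lines of research are relevant. We know of no earlier bound on prefills in terms of the number of caches.

**Noise at inference time.** Cen et al. (2026a,b) redraw the noise at every token. Other methods keep one draw for the whole sequence, as in recurrent dropout (Gal and Ghahramani, 2016) and *Many Minds from One Model* (2026). The two choices define different laws on texts. Speculative decoding (Leviathan et al., 2023) preserves a target law by checking many drafted tokens in one pass. Here one pass evaluates only one perturbation, so it does not supply the target probabilities.

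**Simulation from samples.** Bernoulli factories (Nacu and Peres, 2005), sample amplification (Axelrod et al., 2022) and sampling with stochastic queries (Chen et al., 2026) all turn random inputs into accurate samples. They count the inputs consumed. We also limit how many inputs remain usable when the next, adaptively chosen, prediction is requested. On its first $k$ tokens, our sampler's law is the classical U-statistic for a product of means (Hoeffding, 1948), a permutation mixture of the kind studied by Han and Niles-Weed (2024). Our recursion extends it to arbitrarily many tokens while keeping it a probability law.

**Information contraction.** We use two known tools. The Hellinger diameter of a channel controls its contraction of divergences (Ordentlich and Polyanskiy, 2022). Hellinger distance also obeys an approximate chain rule (Jayram, 2009; Foster et al., 2024). The supplement gives short proofs of the versions we need.

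## 2 Methodology

**Model.** Let $\mathcal V$ be a finite vocabulary. We fix a prompt and omit it from the notation. For a generated string $x$ with embeddings $X$, and a latent vector $w$, write

$$P_w(\cdot\mid x)=P_\theta\big(\cdot\mid X+T_\beta(w\mid X)\big),$$

where $P_\theta$ is the base model and $T_\beta$ is the perturbation network. The latent law $\mu$ is standard Gaussian on $\mathbb R^r$, although Theorems 1 and 2 hold for any latent law. The target is

$$Q(x_1,\dots,x_L)=\prod_{t=1}^L\int P_w(x_t\mid x_{<t})\,\mu(dw).$$

We treat the networks as black boxes, so a *model* is any measurable family of next-token laws $P_w(\cdot\mid x)$.

**Cost.** Call the perturbation *causal* if its value at each position depends only on $w$ and the tokens up to that position. A cache built for $w$ can then be extended one token at a time. A different $w$ needs a pass over the whole prefix. Section 4 treats a non-causal network.

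A *$k$-cache sampler* starts with $k$ empty slots. At step $t$ it proceeds as follows.

1. It sees $P_w(\cdot\mid X_{<t})$ for every $w$ in a slot.
2. It may perform any number of *prefills*. A prefill places a latent of the sampler's choice in a slot, evicting the occupant. It reveals that latent's predictions at the current text and at all its prefixes.
3. It commits to the token $X_t$.

Randomness, arithmetic and other memory are free. We write $N$ for the number of prefills. The networks perform these $N$ passes and at most $kL$ one-token extensions. The algorithm of Cen et al. (2026b) has $k=1$, $N=L$ and no error.

**Sampling.** We divide the text into blocks of $n$ tokens and draw independent latents $w_1,\dots,w_k\sim\mu$ for each block. Within a block, earlier text is absorbed into the prompt.

For every nonempty $S\subseteq[k]$ we define a law $Z_S$ on strings, which uses only the latents indexed by $S$. It gives mass one to the empty string and satisfies

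$$Z_S(xv)=Z_S(x)\sum_{i\in S}a_i^S(x)\,P_{w_i}(v\mid x),\qquad a_i^S(x)=\frac{Z_{S-i}(x)}{\sum_{j\in S}Z_{S-j}(x)}.\tag{1}$$

Here $S-i=S\setminus\{i\}$. The weights are taken to be uniform if $|S|=1$ or if the denominator vanishes. Algorithm 1 samples from $Z_{[k]}$.

> **Algorithm 1: Leave-One-Out Cached Inference**
>
> **Require:** number of caches $k$, block length $n$, text length $L$.
>
> 1. At the start of each block, draw $w_1,\dots,w_k\sim\mu$ and prefill them. Set $Z_S\leftarrow1$ for all nonempty $S\subseteq[k]$.
> 2. At each step $t$ of the block:
>    - Compute all weights $a_i^S$ by (1).
>    - Draw $I\sim a^{[k]}$, then $X_t\sim P_{w_I}(\cdot\mid X_{<t})$.
>    - Set $Z_S\leftarrow Z_S\sum_{i\in S}a_i^SP_{w_i}(X_t\mid X_{<t})$ for all $S$.
>    - Extend the $k$ caches by $X_t$.
> 3. **Return** $X_1,\dots,X_L$.

Updating the weights takes $O(k2^k)$ scalar operations per token.

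The rule is designed to make the selected latent look fresh. Suppose that $Z_{[k]}$ equalled the average of the laws $Z_{[k]-i}$. The probability of producing $x$ and then selecting $i$ would be $Z_{[k]-i}(x)/k$, which does not involve $w_i$. The selected latent would then be independent of the text, just as a new draw is. Our proof shows that this equality holds to order $k$.

For $k=2$, a latent is selected with probability inversely proportional to its likelihood, which reverses the Bayesian odds. The first two tokens have law

$$\tfrac12\{P_{w_1}(x_1)P_{w_2}(x_2\mid x_1)+P_{w_2}(x_1)P_{w_1}(x_2\mid x_1)\},$$

whose mean is exactly $Q(x_1,x_2)$. By comparison, an equally weighted ensemble of $k$ latents already has bias $k^{-1}\mathrm{Cov}_\mu\{P_w(x_1),P_w(x_2\mid x_1)\}$ at the second token.

## 3 Theoretical Guarantees

We measure error by $H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. Total variation distance lies between $H^2/2$ and $H$. All proofs are in the supplement.

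**Assumption 1 (Perturbation strength).** For some $\eta\in(0,1]$, we have $H^2\big(P_w(\cdot\mid x),P_{w'}(\cdot\mid x)\big)\le\eta$ for all $w,w',x$.

The assumption needs neither smoothness in $w$ nor bounded likelihood ratios. A perturbation may rule out a token altogether. We put $\tau=\eta L$.

**Theorem 1 (Order of accuracy).** *Under Assumption 1, let $\widehat Q^n$ be the law of one block of $n$ tokens from Algorithm 1, and let $Q^n$ be the target law of that block. Then*

$$H^2(\widehat Q^n,Q^n)\le128^k\,\eta^{k+1}\binom n{k+1}.$$

In particular, the first $k$ tokens are exact. Choosing the block length gives the following cost.

**Theorem 2 (Upper bound).** *Under Assumption 1, for any $k\ge1$ and $\delta>0$, take*

$$n=1+\Big\lfloor\frac{k}{350\eta}\Big(\frac\delta\tau\Big)^{1/k}\Big\rfloor.$$

*The output law $\widehat Q$ of Algorithm 1 satisfies $H^2(\widehat Q,Q)\le\delta$, and on every run*

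$$N\le k+350\,\tau(\tau/\delta)^{1/k}.$$

For the converse, consider all $k$-cache samplers with error at most $\delta$ on every model satisfying Assumption 1. Let $N^*(k,\delta)$ be the infimum of their worst-case expected numbers of prefills.

**Assumption 2 (Regime).** $|\mathcal V|\ge1+1/\eta$, $\tau\ge1$ and $0<\delta\le1/600$.

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ such that, under Assumption 2, for all $k\ge1$ and all integers $1\le\ell\le\tau$,*

$$N^*(k,\delta)\ge\frac{c\,\ell}{k+\ell}\,\min\Big\{L,\ \tau(\tau/\delta)^{1/(k+2\ell-2)}\Big\}.$$

The case $\ell=1$ matches Theorem 2, for the following reason. Suppose that only a fraction $a$ of the latents permit certain rare tokens. With probability about $a^k$, all cached latents permit them, and the sampler cannot tell that these tokens are special. The target suppresses a burst of $k+1$ such tokens by the smaller factor $a^{k+1}$. A sampler that seldom prefills therefore produces too many bursts.

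**Corollary 1 (Memory against recomputation).** *Under Assumption 2, let $\Phi=\min\{L,\tau(\tau/\delta)^{1/k}\}$ and $D=\log(\tau/\delta)$. There is an absolute constant $c'>0$ such that:*

1. *For every $k$, we have $c'\Phi/k\le N^*(k,\delta)\le(k+350)\Phi$.*
2. *For every $k\le\tau$, we have $c'\Phi/\sqrt D\le N^*(k,\delta)\le351\Phi$.*
3. *Suppose $\delta\ge e^{-\tau}$. Then $\lceil D\rceil$ caches suffice for $1000\tau$ prefills. Conversely, for each $A\ge1$ there is $c_A>0$ such that $\eta\le c_A$ and $N^*(k,\delta)\le A\tau$ imply $k\ge c_AD$.*

Thus, for fixed $k$ and $\delta$, the original $L$ prefills can be reduced to $o(L)$ exactly when $L=o(\eta^{-(k+1)})$. Each additional cache extends this horizon by a factor $1/\eta$.

## 4 Application to Learned Perturbations

The network in the experiments of Cen et al. (2026b) is not causal. It computes

$$W_2\,\mathrm{ReLU}\big(Aw+B\bar h(x)+b_1\big)+b_2,\tag{2}$$

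where $\bar h(x)$ is the mean of the hidden states of an LSTM over the prefix. We take the LSTM to run left to right, with states in $[-1,1]^h$. We take the reshaping of (2) to assign a fixed group of coordinates to each position. Every new token changes $\bar h(x)$, and with it the perturbation of all earlier positions.

**Assumption 3 (Range).** $B=AG$ for some matrix $G$.

This holds whenever $A$ has full row rank. The perturbation then depends only on $w+G\bar h(x)$, so a change of context can be offset by a change of latent. Put $\Lambda=2\|G\|_{\rm op}\sqrt h\,(1+\log L)$.

**Proposition 1 (Pooled context).** *Under Assumptions 1 and 3, the model with perturbation (2) can be sampled with $k$ caches and error at most $\delta$, using at most*

$$k+350\,\tau(\tau/\delta)^{1/k}+k\Lambda(\sqrt r+\Lambda)$$

*prefills in expectation.*

Since (2) may be unbounded in $w$, we also localise Assumption 1.

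**Proposition 2 (Gaussian tails).** *Theorem 2 and Proposition 1 remain valid, with error $15\delta$ for $\delta\le1$, if Assumption 1 is required only for latents of norm at most*

$$\rho=\sqrt r+\Lambda+\sqrt{2\log(kL/\delta)}.$$

*For Theorem 2, take $\Lambda=0$.*

## 5 Concluding Remarks

With $k$ caches, sampling a perturbed language model at constant accuracy takes on the order of $\min\{L,(\eta L)^{1+1/k}\}$ prefills, and a leave-one-out rule attains this order.

The lower bound is a worst case over black-box models with a large vocabulary. It does not cover samplers that draft and later retract text. When $k$ grows, a gap of order at most $\sqrt{\log(\tau/\delta)}$ remains in the range $k\le\tau$. We have not optimised the constants or run experiments, and the practical saving depends on the value of $\eta$ in trained models.

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

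Bou-Rabee, N., Eberle, A., and Zimmer, R. (2020). Coupling and convergence for Hamiltonian Monte Carlo. *Annals of Applied Probability*, 30.

Cen, Z., Zhu, J., Shen, X., and Shi, C. (2026a). Perturbation is all you need for extrapolating language models. arXiv:2605.04344.

Cen, Z., Gu, C., Zhu, J., Li, T., Chen, Y., and Shi, C. (2026b). Learning perturbations to extrapolate your LLM. arXiv:2605.13284.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Foster, D. J., Han, Y., Qian, J., and Rakhlin, A. (2024). Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.

Gal, Y. and Ghahramani, Z. (2016). A theoretically grounded application of dropout in recurrent neural networks. *NeurIPS*.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

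Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX–RANDOM*.

Leviathan, Y., Kalman, M., and Matias, Y. (2023). Fast inference from transformers via speculative decoding. *ICML*.

*Many Minds from One Model: Bayesian-Inspired Transformers for Population Diversity* (2026). arXiv:2512.25063.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15.

Ordentlich, O. and Polyanskiy, Y. (2022). Strong data processing constant is achieved by binary inputs. *IEEE Transactions on Information Theory*, 68.

---

# Supplement

## A Auxiliary Results and Proofs

We use the following standard facts. The distance $H$ is a metric. Its square is jointly convex, does not increase under a common Markov kernel, and is at most the Kullback–Leibler divergence. Appending a coordinate by the same kernel to two laws leaves their distance unchanged.

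### A.1 Lemmas with proofs

**Lemma 1 (Contraction).** *Let $(P_w)$ be laws on $\mathcal V$ with pairwise squared Hellinger distances at most $\eta$. For probability measures $\alpha,\alpha'$ on the index set, put $R=\int P_w\,d\alpha$ and $R'=\int P_w\,d\alpha'$. Then $H^2(R,R')\le4\eta H^2(\alpha,\alpha')$.*

*Proof.* The triangular discrimination $\Delta(F,F')=\int(dF-dF')^2/(dF+dF')$ satisfies $H^2\le\Delta\le2H^2$. Let $\varphi=(R-R')/(R+R')$, with $0/0=0$, and let $f(w)=\sum_v\varphi(v)P_w(v)$. By Cauchy–Schwarz,

$$(f(w)-f(w'))^2\le\eta\sum_v\varphi^2\big(\sqrt{P_w}+\sqrt{P_{w'}}\big)^2\le2\eta\sum_v\varphi^2(P_w+P_{w'}).$$

Averaging over independent $w,w'$ with law $m=(\alpha+\alpha')/2$ gives $\mathrm{Var}_m f\le\eta\Delta(R,R')$. A second use of Cauchy–Schwarz gives

$$\Delta(R,R')=\int(f-\mathbb E_mf)\,d(\alpha-\alpha')\le\sqrt{2\,\mathrm{Var}_m(f)\,\Delta(\alpha,\alpha')}.$$

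Hence $\Delta(R,R')\le2\eta\Delta(\alpha,\alpha')$, and the claim follows. ∎

**Lemma 2 (Chain rule).** *For laws $F,F'$ on $\mathcal V^n$, let $d(x)=H^2(F(\cdot\mid x),F'(\cdot\mid x))$, with any choice of conditionals at null prefixes. Then*

$$H^2(F,F')=\sum_{|x|<n}\sqrt{F(x)F'(x)}\,d(x)\le8\sum_{|x|<n}F(x)\,d(x).\tag{3}$$

*The identity also gives $H^2(F,F')\le\sum_{t=0}^{n-1}\max_{|x|=t}d(x)$.*

*Proof.* We have

$$\sum_v\sqrt{F(xv)F'(xv)}=\sqrt{F(x)F'(x)}\,\big(1-d(x)/2\big).$$

Telescoping over the tree of prefixes proves the identity. The last assertion follows because $\sum_{|x|=t}\sqrt{F(x)F'(x)}\le1$.

For the inequality, stop each branch at its first prefix $x$ with $F'(x)>9F(x)$ or $|x|=n$. Let $\mathcal B$ be the set of stopping prefixes and $\mathcal I$ the set of their proper prefixes. Telescoping on the stopped tree gives

$$\Sigma:=\sum_{x\in\mathcal B}\big(\sqrt{F(x)}-\sqrt{F'(x)}\big)^2=\sum_{x\in\mathcal I}\sqrt{F(x)F'(x)}\,d(x)\le3\sum_{|x|<n}F(x)d(x).$$

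If $x\in\mathcal B$ and $|x|<n$, the terms of the identity at $x$ and its extensions sum to at most

$$2\sqrt{F(x)F'(x)}\le\tfrac32\big(\sqrt{F(x)}-\sqrt{F'(x)}\big)^2,$$

where we used $F'(x)>9F(x)$. Therefore $H^2(F,F')\le\frac52\Sigma$, which proves (3). ∎

**Lemma 3 (Comparison of mixing weights).** *Under Assumption 1, suppose that $F,F'$ on $\mathcal V^n$ have conditionals $\int P_w(\cdot\mid x)\alpha_x(dw)$ and $\int P_w(\cdot\mid x)\alpha'_x(dw)$. On pairs $(x,w)$ with $|x|=t$, define*

$$\Gamma_t(x,dw)=F(x)\alpha_x(dw),\qquad\Gamma'_t(x,dw)=F(x)\alpha'_x(dw).$$

*Then $H^2(F,F')\le32\eta\sum_{t=0}^{n-1}H^2(\Gamma_t,\Gamma'_t)$.*

*Proof.* Apply Lemma 1 to each $d(x)$ in (3), and note that $H^2(\Gamma_t,\Gamma'_t)=\sum_{|x|=t}F(x)H^2(\alpha_x,\alpha'_x)$. ∎

For the analysis only, set $Z_\emptyset=Q$. For nonempty $S$, let $M_S=|S|^{-1}\sum_{i\in S}Z_{S-i}$. Definition (1) gives

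$$M_S(x)\,a_i^S(x)=Z_{S-i}(x)/|S|.\tag{4}$$

This also holds when $|S|=1$ or $M_S(x)=0$. A superscript $t$ on a text law denotes its marginal on the first $t$ tokens.

**Lemma 4 (Leave-one-out consistency).** *Under Assumption 1, for every fixed $w_1,\dots,w_k$ and every $S\subseteq[k]$ of size $j\ge1$,*

$$H^2(Z_S^n,M_S^n)\le\varepsilon_j(n):=128^{j-1}\eta^j\binom nj.$$

*Proof.* We use induction on $j$. By convexity, every $P_w(\cdot\mid x)$ is within squared distance $\eta$ of $Q(\cdot\mid x)$. The last assertion of Lemma 2 therefore proves the case $j=1$.

Let $j\ge2$. By (1), the conditional law of $M_S$ at $x$ is $\sum_{l\in S}b_l(x)P_{w_l}(\cdot\mid x)$, where

$$M_S(x)b_l(x)=\frac1j\sum_{i\in S-l}Z_{S-i}(x)\,a_l^{S-i}(x).$$

Consider three probability laws on $\mathcal V^t\times S$:

$$\begin{aligned}
\Gamma_t(x,l)&=\frac1j\sum_{i\in S-l}Z_{S-i}(x)\,a_l^{S-i}(x)=M_S(x)\,b_l(x),\\
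\widetilde\Gamma_t(x,l)&=\frac1j\sum_{i\in S-l}M_{S-i}(x)\,a_l^{S-i}(x)=\frac1{j(j-1)}\sum_{i\in S-l}Z_{S-i-l}(x)=\frac1jM_{S-l}(x),\\
\Gamma'_t(x,l)&=\frac1jZ_{S-l}(x)=M_S(x)\,a_l^S(x).
\end{aligned}$$

The last two lines use (4). The middle line also uses the fact that deleting $i$ and deleting $l$ commute.

Convexity in the mixture over $i$ gives

$$H^2(\Gamma_t,\widetilde\Gamma_t)\le\frac1j\sum_{i\in S}H^2(Z_{S-i}^t,M_{S-i}^t)\le\varepsilon_{j-1}(t).$$

The last expression for $\widetilde\Gamma_t$ gives

$$H^2(\widetilde\Gamma_t,\Gamma'_t)=\frac1j\sum_{l\in S}H^2(M_{S-l}^t,Z_{S-l}^t)\le\varepsilon_{j-1}(t).$$

Thus $H^2(\Gamma_t,\Gamma'_t)\le4\varepsilon_{j-1}(t)$. Apply Lemma 3 with index set $S$, $F=M_S^n$ and $F'=Z_S^n$. Since $\sum_{t<n}\binom t{j-1}=\binom nj$,

$$H^2(Z_S^n,M_S^n)\le128\eta\sum_{t=0}^{n-1}\varepsilon_{j-1}(t)=\varepsilon_j(n).\qquad∎$$

The next lemma is a standard two-point argument. It handles the boundary cases of Theorem 3.

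**Lemma 5 (A linear floor).** *Under Assumption 2, $N^*(k,\delta)\ge\tau/36$.*

*Proof.* Divide $\mathcal V$ into two classes labelled $\pm1$, and the latent space into $M$ cells of equal mass. Give each cell a sign $\sigma$. At every step, a latent in that cell chooses class $y$ with probability $(1+\epsilon\sigma y)/2$, where $\epsilon^2=\eta/2$, and then a uniform token in that class. Assumption 1 holds because $2-2\sqrt{1-\epsilon^2}\le\eta$.

Draw the signs independently with mean $\vartheta\in\{0,\vartheta_1\}$, where $\vartheta_1=1/(2\sqrt\tau)$. As $M\to\infty$, the averaged target converges to the law with independent classes of mean $\epsilon\vartheta$. The two limits have squared distance at least $(\epsilon\vartheta_1/2)^2=1/(32L)$ per token. Their overall squared distance is therefore at least $2(1-e^{-1/64})>1/36$.

By convexity, each averaged output law is within distance $\sqrt\delta<1/24$ of its averaged target. For large $M$, the two output laws are thus at distance at least $1/12$.

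A prefill reveals at most one new sign. Each new sign contributes $-\frac12\log(1-\vartheta_1^2)\le\vartheta_1^2$ to the Kullback–Leibler divergence between the two transcripts. Hence $1/144\le\vartheta_1^2\,\mathbb E_{\vartheta=0}N$. ∎

### A.2 Proofs of theorems and propositions

**Proof of Theorem 1.** Let $S=[k]$, and let $\mathbb E$ average over the latents, so that $\widehat Q=\mathbb EZ_S$. The joint law of the first $t$ tokens and the next selected latent is

$$\Gamma_t(x,\cdot)=\mathbb E\sum_iZ_S(x)\,a_i^S(x)\,\mathbf 1\{w_i\in\cdot\}.$$

The conditional law of $\widehat Q$ at $x$ mixes $P_w(\cdot\mid x)$ according to $\Gamma_t(x,\cdot)/\widehat Q(x)$. The conditional law of $Q$ mixes according to $\mu$. Accordingly, put $\Gamma'_t=\widehat Q^t\otimes\mu$.

Let $\widetilde\Gamma_t$ be obtained from $\Gamma_t$ by replacing $Z_S$ with $M_S$. Convexity and Lemma 4 give $H^2(\Gamma_t,\widetilde\Gamma_t)\le\varepsilon_k(t)$. For fixed $x$, the variable $Z_{S-i}(x)$ is independent of $w_i$. By (4),

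$$\widetilde\Gamma_t(x,\cdot)=\frac1k\sum_i\mathbb E\big[Z_{S-i}(x)\mathbf 1\{w_i\in\cdot\}\big]=\mathbb E[M_S(x)]\,\mu(\cdot).$$

It follows that $H^2(\widetilde\Gamma_t,\Gamma'_t)=H^2(\mathbb EM_S^t,\mathbb EZ_S^t)\le\varepsilon_k(t)$. The triangle inequality and Lemma 3 now yield

$$H^2(\widehat Q^n,Q^n)\le128\eta\sum_{t=0}^{n-1}\varepsilon_k(t)=128^k\eta^{k+1}\binom n{k+1}.\qquad∎$$

**Proof of Theorem 2.** Theorem 1 applies to each block conditionally on any earlier text, because each block uses new latents. Let the block lengths be $n_b\le n$, with sum $L$. We have

$$\binom{n_b}{k+1}\le n_b\binom{n-1}k\le n_b\Big(\frac{e(n-1)}k\Big)^k.$$

Apply the last assertion of Lemma 2, treating each block as one symbol. Since $128e<350$,

$$H^2(\widehat Q,Q)\le\tau\Big(\frac{128e\,\eta(n-1)}k\Big)^k\le\delta.$$

Finally, $N=k\lceil L/n\rceil\le k+kL/n\le k+350\tau(\tau/\delta)^{1/k}$. ∎

**Proof of Theorem 3.** Set

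$$K=1+\lceil1/\eta\rceil,\qquad p=1/K,\qquad a=1/100,\qquad u=k+2\ell-1,$$

so that $\eta/3\le p\le\eta$ and $K\le|\mathcal V|$. With $C_1=3\times10^5$, put

$$s=\big\lceil C_1p^{-1}(\delta/\tau)^{1/(u-1)}\big\rceil.$$

We will prove that

$$N^*(k,\delta)\ge\frac{\ell L}{36\,us}.\tag{5}$$

This suffices, because $u\le2(k+\ell)$ and $L/s\ge\frac12\min\{L,\ \tau(\tau/\delta)^{1/(u-1)}/(3C_1)\}$.

If $us>L$, then $\ell L/(us)<\ell\le\tau$. If $sp>\ell/u$, then $\ell L/(us)<Lp\le\tau$. Lemma 5 proves (5) in both cases. We may therefore assume that $us\le L$ and $sp\le\ell/u$.

*Step 1: a random model.* Divide $\mathcal V$ into $K$ nonempty classes. Every next-token law below chooses a class and then a uniform token in it. Divide the latent space into $M$ cells of equal mass, where $M$ is a large multiple of $100$.

Form $J=\lfloor L/(us)\rfloor\ge L/(2us)$ consecutive epochs, each made of $u$ intervals of $s$ steps. For each epoch, make the following choices independently.

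- The epoch is *active* with probability $1/2$.
- A uniformly random set of $aM$ cells is declared *neutral*.
- Each step $t$ receives a uniformly random class $y_t$.

At step $t$ of an active epoch, a latent outside the neutral cells is uniform on the classes other than $y_t$. In all other cases, including steps after the last epoch, a latent is uniform on all $K$ classes. Every realisation satisfies Assumption 1, since

$$2-2\sqrt{1-p}\le\frac p{1-p}\le\eta.$$

Step $t$ is a *hit* if $X_t$ lies in class $y_t$. An epoch has a *burst* if it is active and each of its $u$ intervals contains a hit. Put $g=8(asp)^u$. Under the target, hits in an active epoch are independent with probability $ap$. Each epoch therefore has a burst with probability at most

$$\tfrac12(asp)^u=g/16.\tag{6}$$

*Step 2: bursts under the sampler.* Fix a sampler with error at most $\delta$. Let $\mathcal F_{j-1}$ contain the model's choices for all epochs before $j$, together with the sampler's history up to the end of epoch $j-1$.

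Define the *blank run* of epoch $j$ by continuing the sampler, with its own randomness, while making every prediction for a step of that epoch uniform on all classes. Given $\mathcal F_{j-1}$, this run is independent of the model's choices for epoch $j$. Let $q_j$ be the conditional probability that it makes fewer than $\ell$ prefills. In an inactive epoch the real run equals the blank run, so

$$\mathbb EN\ge\frac\ell2\sum_{j=1}^J(1-\mathbb Eq_j).\tag{7}$$

Now condition also on a blank run with fewer than $\ell$ prefills. It consults at most $k+\ell-1=u-\ell$ latents. If $M$ is large enough, they are all neutral with probability at least $a^{u-\ell}/2$. In that case the real run equals the blank run even when the epoch is active.

Independently of activity and neutrality, the tokens of the blank run are independent hits with probability $p$. As $sp\le\ell/u\le1$, each interval contains a hit with probability

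$$1-(1-p)^s\ge sp(1-sp/2)\ge sp\,e^{-\ell/u}.$$

Since $1/(ea)>32$, we obtain

$$\mathbb P(\text{burst in epoch }j\mid\mathcal F_{j-1})\ge q_j\cdot\tfrac14a^{u-\ell}(sp)^ue^{-\ell}\ge q_jg.\tag{8}$$

*Step 3: a test.* Using $u\le2^{u-1}$ and the definition of $s$,

$$Jg\ge\frac{4aLp}u(asp)^{u-1}\ge\frac{4a}3\Big(\frac{aC_1}2\Big)^{u-1}\delta\ge20\delta.$$

Put $\gamma=17\delta<1$. Inspect each epoch independently with probability $\gamma/(Jg)$, using coins hidden from the sampler. Let $E$ be the event that some inspected epoch has a burst. By (6), its probability under the target is at most $\gamma/16$.

Suppose that $\sum_j\mathbb Eq_j\ge J/2$. Decompose $E$ according to the first inspected burst. By (8), under the sampler,

$$\mathbb P(E)\ge\frac\gamma J\sum_j\mathbb E\big[q_j\mathbf 1\{\text{no inspected burst before }j\}\big]\ge\gamma\big(\tfrac12-\mathbb P(E)\big).$$

Hence $\mathbb P(E)\ge\gamma/4$. The two joint laws of model, inspection coins and text then have squared Hellinger distance at least

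$$\big(\sqrt{\gamma/4}-\sqrt{\gamma/16}\big)^2=\gamma/16>\delta.$$

That squared distance is the sampler's error averaged over the random model, so it is at most $\delta$. This contradiction shows that $\sum_j\mathbb Eq_j<J/2$. By (7), $\mathbb EN\ge\ell J/4\ge\ell L/(8us)$. Some realisation of the model has at least this expected cost, which proves (5). ∎

**Proof of Corollary 1.** The upper bounds in parts 1 and 2 follow from Theorem 2 and the exact sampler with $N=L$. The lower bound in part 1 is Theorem 3 with $\ell=1$.

For part 2, take $\ell=\lceil\min\{k,k^2/D\}\rceil\le k$. Then

$$\frac Dk-\frac D{k+2\ell-2}\le\frac{2(\ell-1)D}{k^2}\le2,\qquad\frac\ell{k+\ell}\ge\frac12\max\Big\{\frac1k,\min\Big(1,\frac kD\Big)\Big\}\ge\frac1{2\sqrt D}.$$

For part 3, we have $D\le2\tau$. With $k=\lceil D\rceil$, Theorem 2 gives $N\le3\tau+350e\tau\le1000\tau$. For the converse, the case $k>\tau\ge D/2$ is immediate. If $k\le\tau$, Theorem 3 with $\ell=k$ gives $\min\{1/\eta,e^{D/(3k)}\}\le2A/c$. When $\eta<c/(2A)$, this forces $D\le3k\log(2A/c)$. ∎

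**Proof of Proposition 1.** We move each cached latent by the reflection-maximal coupling of Gaussians (see Bou-Rabee et al., 2020). Let $\phi$ be the standard Gaussian density. Suppose that appending a token changes $G\bar h$ by $z$. Given the current latent $\xi$ and a new uniform variable $U$, set

$$\xi'=\begin{cases}\xi-z,&U\le\phi(\xi-z)/\phi(\xi),\\ \text{the reflection of }\xi\text{ in the hyperplane }z^\perp,&\text{otherwise.}\end{cases}$$

If $z$ is fixed and $\xi$ is standard Gaussian, the density of $\xi'$ at $y$ is

$$\min\{\phi(y),\phi(y+z)\}+\big(\phi(y)-\phi(y+z)\big)_+=\phi(y).$$

Within a block, regard $\omega=(\xi_0,U_1,U_2,\dots)$ as the latent variable, with $\xi_0\sim\mu$. Iterating the update along any fixed string $x$ gives a standard Gaussian vector $\xi(\omega,x)$. The model $P_{\xi(\omega,x)}(\cdot\mid x)$ therefore has the same target $Q$ and satisfies Assumption 1. Run Algorithm 1 on this model. Theorem 2 bounds its error and its scheduled prefills.

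In the first case of the update, $\xi+G\bar h$ is unchanged, so the cache stays valid. The second case costs one prefill. The new uniform variable played no part in producing the current text. The conditional probability of the second case is thus at most

$$1-\exp\big(-\|\xi\|\|z\|-\|z\|^2/2\big)\le\|z\|(\|\xi\|+\|z\|).$$

At step $t$, mean pooling gives $\|z\|\le2\|G\|_{\rm op}\sqrt h/t$. These deterministic bounds sum to at most $\Lambda$. Reflections preserve norms, so $\|\xi\|+\|z\|\le\|\xi_0\|+\Lambda$ throughout a block. Since $\mathbb E\|\xi_0\|\le\sqrt r$, summing over steps and slots gives at most $k\Lambda(\sqrt r+\Lambda)$ extra prefills in expectation. ∎

**Proof of Proposition 2.** For the analysis, replace $P_w$ by $P_0$ whenever $\|w\|>\rho$. The modified model satisfies Assumption 1. Gaussian concentration gives $\mu\{\|w\|>\rho-\Lambda\}\le\delta/(kL)$, so the original and modified targets differ by at most $\delta$ in total variation.

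The sampler draws at most $kL$ initial latents, and their norms later grow by at most $\Lambda$. Its runs on the two models therefore coincide with probability at least $1-\delta$. Using $H^2\le2\,\mathrm{TV}$ and the triangle inequality, its error on the original model is at most $(1+2\sqrt2)^2\delta\le15\delta$. The bounds on the number of prefills do not use Assumption 1. ∎
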